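# Necessary and Sufficient Conditions for the Composite Hotelling's T-Square Test

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li (2017) tests the equality of two $p$-dimensional means by adding the Hotelling statistics of all pairs of coordinates. We determine exactly when the normal limit in the main theorem of that paper holds. We assume comparable sample sizes with total $n$, bounded kurtosis of linear combinations, nonsingular $2\times2$ covariance blocks, and $\log p\le c_0n$ for a small constant $c_0$. Under the null hypothesis and local alternatives, the studentized statistic is asymptotically standard normal if and only if no eigenvalue of the weighted covariance matrix dominates and an effective dimension $d$ is $o(n)$. The original theorem requires $d=o(\sqrt n)$ and omits the eigenvalue condition. Our proof rests on a second-order expansion. It also shows that, under the null hypothesis, estimating the weights is negligible exactly when $d=o(n^2)$, and it identifies the bias and the skewness term that appear at $d\asymp n^2$. A leave-out version calibrated by sign flips needs no condition on $d$ or on the eigenvalues. It has asymptotically exact size and the power of the test with known weights.

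**Keywords:** high dimension; Hotelling's T-square test; stochastic expansion; randomization; local power

**2010 Mathematics Subject Classification:** 62H15

## §1. Introduction

Consider two independent samples $X_{i1},\dots,X_{in_i}$ $(i=1,2)$, each consisting of i.i.d. vectors in $\mathbb R^p$ with mean $\mu_i$ and covariance matrix $\Sigma_i$. We wish to test
$$H_0:\mu_1=\mu_2\longleftrightarrow H_1:\mu_1\ne\mu_2$$
when $p$ may far exceed $n=n_1+n_2$. Hotelling's statistic is then undefined. Li [1] proposed the composite Hotelling's T-square (CHT) statistic, a sum over all bivariate margins. It is invariant under changes of units and makes use of correlations. Theorem 8 of [1] asserts that it is asymptotically normal after studentization, under a factor model and the condition $p^2=o(\sqrt n\operatorname{tr}R^2)$, where $R$ is the correlation matrix.

Related work falls into three groups.

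- For the unweighted statistic of Chen and Qin [2], Wang and Xu [3] obtained all possible limits and a randomization calibration under arbitrary covariances. That statistic has no estimated weights and is not scale invariant.
- For diagonal weights, Feng et al. [4] showed that a bias correction is needed and reached dimensions between the square and the cube of $n$. Park and Ayyala [5] and Feng and Sun [6] avoid the bias by leaving observations out. The normal limit in [6] is stated without a growth condition on $p$, under a factor model with eighth moments and a trace condition. Non-normal limits for scale-invariant tests appear in Zhang et al. [7] and, for spatial signs of elliptical data, in Feng and Wang [8].
- For weights that use correlations, Feng et al. [9] add Hotelling statistics of disjoint blocks. Hu et al. [10] use selected pairs, assuming a common covariance matrix with bounded eigenvalues, mixing, boundedly many selected pairs per coordinate, and polynomial growth of $p$. Both obtain normal limits.

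None of these results treats the sum over all pairs under general dependence.

We give necessary and sufficient conditions for this sum, with only four moments. They involve an effective dimension $d$, which has order $p^2/\operatorname{tr}R^2$ when correlations stay away from $\pm1$. The table summarizes the results under $H_0$, Assumption 1 and $\log p\le c_0n$.

| Conclusion | Condition in [1] | This paper |
|---|---|---|
| Studentized CHT is asymptotically $N(0,1)$ | $d=o(\sqrt n)$ | iff $d=o(n)$ and no eigenvalue dominates (Theorem 6) |
| Estimating the weights is negligible | $d=o(n)$ | iff $d=o(n^2)$ (Theorem 4) |
| Law of CHT when $d\asymp n^2$ | not treated | explicit (Theorem 4) |
| Leave-out CHT has asymptotically exact size | not treated | no further condition (Theorem 7) |

The eigenvalue condition is missing from [1], and Theorem 8 there is false without it; see Section 4. The main tool is an expansion of the CHT statistic whose error bound is uniform over covariance matrices (Theorem 3). The leave-out construction follows [5, 6] and the calibration follows [3]. Our contribution there is the proof that both work for overlapping pairs under arbitrary dependence.

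We close with notation. Let $\bar X_i$ and $S_i$ be the sample means and unbiased sample covariance matrices, and put
$$\Sigma=\frac n{n_1}\Sigma_1+\frac n{n_2}\Sigma_2,\qquad S=\frac n{n_1}S_1+\frac n{n_2}S_2,\qquad h=\sqrt n(\mu_1-\mu_2).$$
The correlation matrix of $\Sigma$ is $R=(\rho_{kl})$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm, and $d_K$ for the Kolmogorov distance between laws. Limits are taken as $n\to\infty$, and $p\ge2$ and both populations may vary with $n$. Proofs are in the Appendix.

## §2. Composite Hotelling's T-Square Test

Let $e$ run over the $N=p(p-1)$ ordered pairs of distinct coordinates, and let $P_e$ be the $2\times p$ matrix selecting that pair. Define
$$A=\sum_eP_e^\top(P_e\Sigma P_e^\top)^{-1}P_e,\qquad \hat A=\sum_eP_e^\top(P_eSP_e^\top)^{-1}P_e .$$
These are twice the corresponding matrices in [1]. The CHT statistic is
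$$T=\frac{n}{n_1(n_1-1)n_2(n_2-1)}\sum_{r_1\ne r_2}\sum_{s_1\ne s_2}(X_{1r_1}-X_{2s_1})^\top\hat A\,(X_{1r_2}-X_{2s_2}).\tag{1}$$
Let $T^*$ be the same expression with $A$ in place of $\hat A$. Carrying out the summation gives
$$T=n(\bar X_1-\bar X_2)^\top\hat A(\bar X_1-\bar X_2)-2N,\qquad T^*=n(\bar X_1-\bar X_2)^\top A(\bar X_1-\bar X_2)-\operatorname{tr}(AS).\tag{2}$$
Any statistic that calls for the inverse of a singular matrix is set to zero. Put
$$\Delta=h^\top Ah,\qquad\sigma^2=2\operatorname{tr}\{(\Sigma A)^2\},\qquad\hat\sigma^2=2\operatorname{tr}\{(S\hat A)^2\},\qquad d=N^2/\sigma^2 .$$
The test of [1] rejects when $T/\hat\sigma$ exceeds a standard normal quantile. With $\varepsilon=1-\max_{k\ne l}|\rho_{kl}|$, we have (compare [1, Lemma 11])
$$\frac{\varepsilon^2p^2}{8\operatorname{tr}R^2}\le d\le\frac{p^2}{2\operatorname{tr}R^2}\le\frac p2 .\tag{3}$$

## §3. Asymptotics of the CHT Test

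**Assumption 1.** For fixed constants $\eta>0$ and $K<\infty$:

(i) $\min(n_1,n_2)\ge\eta n$;

(ii) every $P_e\Sigma P_e^\top$ is nonsingular;

(iii) $E\{u^\top(X_{i1}-\mu_i)\}^4\le K(u^\top\Sigma_iu)^2$ for all $u\in\mathbb R^p$ and $i=1,2$.

Condition (iii) is equivalent to the moment condition of [3]. It follows from the factor model of [1], and it also allows elliptical laws with bounded kurtosis. We do not require correlations to stay away from $\pm1$. Throughout, $C$ and $c$ denote positive constants depending only on $K$ and $\eta$.

### 3.1 Limiting Distribution of $T^*$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. For $Z\sim N(0,\Sigma)$, set
$$Q_h=(Z+h)^\top A(Z+h)-2N .$$
Then $Q_0$ is distributed as $\sum_r\lambda_r(\chi^2_{1,r}-1)$ with independent chi-squares, and it has variance $\sigma^2$.

**Lemma 2.** Under Assumption 1, $d_K(T^*,Q_h)\to0$. Moreover, $Q_0/\sigma\xrightarrow{d}N(0,1)$ if and only if $\lambda_1=o(\sigma)$.

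Under $H_0$ this is essentially [3, Theorem 1] applied to $A^{1/2}X_{ij}$. The Appendix proves the extension that we need.

### 3.2 Expansion of the Difference $T-T^*$

Relabel the observations $1,\dots,n$. If label $j$ belongs to $X_{ir}$, put
$$y_j=(-1)^{i-1}\frac{\sqrt n}{n_i}(X_{ir}-\mu_i),\qquad L_e=(P_e\Sigma P_e^\top)^{-1/2}P_e,\qquad y_{je}=L_ey_j .$$
With $\Omega_{ie}=(n/n_i)L_e\Sigma_iL_e^\top$, define
$$\beta_e=\sum_{i=1}^2\frac{(\operatorname{tr}\Omega_{ie})^2+\operatorname{tr}\Omega_{ie}^2}{n_i},\qquad\gamma_e=\sum_jE(|y_{je}|^2y_{je}),\qquad\kappa_e=\sum_jE(y_{je}^{\otimes3}),$$
$$b=\sum_e(\beta_e+|\gamma_e|^2+|\kappa_e|^2),\qquad\theta=\sum_eL_e^\top\gamma_e .$$

**Theorem 3.** Under Assumption 1 there is an event $G$, with $P(G^c)\le Cp^2e^{-cn}$, on which
$$T=T^*+b-2\sqrt n\,\theta^\top(\bar X_1-\bar X_2)+\mathcal R,$$
where
$$E(|\mathcal R|;G)\le C\big\{n^{-1/8}(\sigma+N/n)+n^{-1/2}\Delta+n^{-3/4}\sqrt{N\Delta}\big\}.\tag{4}$$
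Furthermore,
$$6N/n\le b\le CN/n,\qquad\theta^\top\Sigma\theta\le C\sigma N/n,\qquad|\theta^\top h|\le C\sqrt{N\Delta/n}.\tag{5}$$

For a single Hotelling statistic of fixed dimension, skewness corrections of order $1/n$ are classical; see Fujikoshi [11]. Here $N$ such statistics are added, with arbitrary dependence among them. The lower bound on $b$ holds for every admissible population, which is why the next result is an equivalence.

From now on we assume
$$\log p\le c_0n,\tag{6}$$
where $c_0=c/3$ and $c$ is the constant in Theorem 3. Thus $P(G)\to1$. Section 4 shows that a condition of this order cannot be avoided.

### 3.3 Limiting Distribution of $T$

**Theorem 4.** Suppose that Assumption 1 and (6) hold.

(a) If $d=O(n^2)$ and $\Delta=o(\sqrt n\,\sigma)$, then
$$d_K\big(T,\;Q_h+b-2\theta^\top(Z+h)\big)\to0 .$$

(b) Under $H_0$, the following are equivalent: $d=o(n^2)$; $\;T-T^*=o_p(\sigma)$; $\;d_K(T,Q_0)\to0$.

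The plug-in variance estimator fails much earlier than $T$ does.

**Lemma 5.** Under Assumption 1 and (6), $\hat\sigma=\sigma+O_p(N/\sqrt n)$, and $\hat\sigma^2\ge8N^2/n$ on $G$. If $d=O(n)$, then also
$$\hat\sigma^2/\sigma^2\ge1+8d/n-o_p(1).$$

We consider alternatives satisfying
$$h^\top A\Sigma Ah=o(\sigma^2),\qquad\Delta=o(\sqrt n\,\sigma).\tag{7}$$
They include $H_0$. The first condition is that of [1]. The second follows from the hypotheses of [1], read in standardized units as in the proofs there, because those hypotheses give $\Delta=O(N)$ and $d=o(n)$. Our main result is as follows.

**Theorem 6.** Under Assumption 1, (6) and (7),
$$\frac{T-\Delta}{\hat\sigma}\xrightarrow{d}N(0,1)\quad\Longleftrightarrow\quad\lambda_1=o(\sigma)\ \text{ and }\ d=o(n).$$
If $d=o(n)$, then $d_K\{(T-\Delta)/\hat\sigma,\,Q_0/\sigma\}\to0$ for any eigenvalues. If $d/n\to\infty$, then $(T-\Delta)/\hat\sigma\to0$ in probability.

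In the last case the test of [1], at any nominal level below $1/2$, has size tending to zero.

### 3.4 Local Power of a Leave-Out Test

Both conditions in Theorem 6 can be removed by modifying the test. For a set $J$ of at most four observations, let $S^J$ be $S$ with each $S_i$ computed from the observations outside $J$. Let $\hat A^J$ be the corresponding $\hat A$. Define $\tilde T$ by (1), using in each summand the matrix $\hat A^J$ that omits the four observations of that summand.

To calibrate $\tilde T$, put $k_i=\lfloor n_i/2\rfloor$ and list as $W_1,\dots,W_{k_1+k_2}$ the vectors
$$\{n/(2n_ik_i)\}^{1/2}(X_{i,2r}-X_{i,2r-1}),\qquad r\le k_i,\quad i=1,2.$$
For $s\ne t$ let $\Gamma_{st}=W_s^\top\hat A^JW_t$, where $J$ consists of the four observations in $W_s$ and $W_t$. With independent random signs $\epsilon_s$, let $\tilde q_\alpha$ be the upper $\alpha$ quantile of $\sum_{s\ne t}\epsilon_s\epsilon_t\Gamma_{st}$ given the data. Put $\tilde\sigma^2=2\sum_{s\ne t}\Gamma_{st}^2$. All these quantities are invariant under coordinatewise rescaling and under a common shift.

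**Theorem 7.** Suppose that Assumption 1 and (6) hold. Fix $\alpha\in(0,1)$ and let $q_\alpha$ be the upper $\alpha$ quantile of $Q_0$.

(a) $E\{(\tilde T-T^*)^2;G\}\le C(\sigma^2+\Delta^2)/n$, and $\tilde\sigma/\sigma\to1$ in probability.

(b) Under (7), $(\tilde T-\Delta)/\tilde\sigma\xrightarrow{d}N(0,1)$ if and only if $\lambda_1=o(\sigma)$.

(c) With no condition on $d$ or on the eigenvalues,
$$\sup_{\mu_1,\mu_2}\big|P(\tilde T>\tilde q_\alpha)-P(Q_h>q_\alpha)\big|\to0 .$$

Thus the size tends to $\alpha$, and by Lemma 2 the power is asymptotically that of the test based on $T^*$ with known $\Sigma$. The price is computational: direct evaluation of $\tilde T$ takes $O(n^4p^2)$ operations.

## §4. Examples

In the first three examples, $H_0$, Assumption 1 and (6) hold, and $p\to\infty$.

**Uncorrelated coordinates.** If $\Sigma$ is diagonal, all $\lambda_r$ equal $2(p-1)$ and $d=p/8$. Theorem 8 of [1] covers $p=o(\sqrt n)$. By our results, $T/\hat\sigma$ is asymptotically $N(0,1)$ exactly when $p=o(n)$, and $T/\sigma$ exactly when $p=o(n^2)$. The ratio $\tilde T/\tilde\sigma$ is asymptotically $N(0,1)$ throughout (6).

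**Equal correlations.** Take normal data with all correlations equal to a fixed $\rho\in(0,1)$. Then
$$\lambda_1=\frac{2(p-1)\{1+(p-1)\rho\}}{1+\rho},\qquad\lambda_2=\dots=\lambda_p=\frac{2(p-1+\rho)}{1+\rho}.$$
So $d$ is bounded, and all hypotheses of [1, Theorem 8] hold. Yet Theorem 6 gives $T/\hat\sigma\xrightarrow{d}(\chi_1^2-1)/\sqrt2$. At nominal level 5% the limiting size is about 6.8%. This is consistent with the sizes near 7% reported for strongly correlated data in [1].

**Skewness.** Let $n_1=n_2$, $p=n^2$ and $\rho=p^{-1/2}$. Let the $k$th centred coordinate be $\sqrt\rho\,\zeta_0+\sqrt{1-\rho}\,\zeta_k$ with independent standardized $\zeta$'s. Take them normal, except that in the first sample $\zeta_1,\dots,\zeta_p$ have a fixed law with nonzero third and finite fourth moment. Then $\sigma^2\asymp p^3$, and $\theta$ has equal entries of order $p/\sqrt n$. Hence $\theta^\top\Sigma\theta\asymp p^{7/2}/n\asymp\sigma^2$. The linear term in Theorem 4(a) therefore increases the limiting variance, and subtracting the bias does not restore the law of $Q_0$.

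**Discrete data.** Let the $k$th coordinate be $\zeta_0+\zeta_k$ with independent random signs. Assumption 1(ii) and (iii) hold, and $d$ is bounded. If $p>2^n$, two coordinates coincide in all observations, so the inverses defining $\hat A$ and $\hat A^J$ do not exist. Thus (6) is optimal up to the value of $c_0$, which we have not tried to optimize.

## Appendix: Proofs

We write $\lesssim$ for $\le C$ times, and assume that $n$ exceeds a constant depending on $K$ and $\eta$. For smaller $n$ take $G=\emptyset$. Put
$$\xi=\sum_jy_j,\qquad V=\sum_jy_jy_j^\top,\qquad H=\sum_{i=1}^2\frac1{n_i-1}\sum_{j\ne k\text{ in sample }i}y_jy_k^\top .$$
Then $\sqrt n(\bar X_1-\bar X_2)=\xi+h$ and $S=V-H$. A subscript $e$ denotes standardization, as in $\xi_e=L_e\xi$ and $S_e=L_eSL_e^\top$. Thus $A=\sum_eL_e^\top L_e$ and $\Delta=\sum_e|h_e|^2$.

We have $\sum_j\operatorname{Cov}(y_j)=\Sigma$ and $\operatorname{Cov}(y_j)\preceq\Sigma/(\eta n)$. Assumption 1 and Burkholder's inequality give
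$$\|y_{je}\|_4\lesssim n^{-1/2},\qquad\|\xi_e\|_4\lesssim1,\qquad\|H_e\|_4\lesssim n^{-1}.\tag{8}$$
We also use the inequality of von Bahr and Esseen [12], applied coordinatewise: real martingale differences satisfy $E|\sum_jD_j|^{4/3}\le2\sum_jE|D_j|^{4/3}$.

Let $C_{ef}=L_e\Sigma L_f^\top$ and $c_{ef}=|C_{ef}|$. Then $c_{ef}\le\sqrt2$ and
$$\sum_{e,f}c_{ef}^2=\sigma^2/2,\qquad\sum_{e,f}c_{ef}a_ea_f\le\sigma\sum_ea_e^2\quad\text{for all real }a_e.\tag{9}$$
The eigenvalues of $P_eRP_e^\top$ lie in $[\varepsilon,2]$, so $c_{ef}^2/|P_eRP_f^\top|^2$ lies in $[1/4,\varepsilon^{-2}]$ whenever the denominator is nonzero, and $c_{ef}=0$ otherwise. Since $\sum_{e,f}|P_eRP_f^\top|^2=4(p-1)^2\operatorname{tr}R^2$, this proves (3).

Let $E_l$ integrate out $y_l$, and let $\nabla_l=1-E_l$. For a random vector or matrix $Y$, define
$$\|Y\|_*^2=E|Y|^2+\sum_lE|\nabla_lY|^2,\qquad\|Y\|_{**}^2=\|Y\|_*^2+\sum_{l<l'}E|\nabla_l\nabla_{l'}Y|^2 .$$
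Each $\nabla_l$ is an orthogonal projection that annihilates functions not involving $y_l$. The Efron–Stein inequality states that $E|Y-EY|^2\le\sum_lE|\nabla_lY|^2$.

**Lemma 8.** (a) If $v_{ke}\in\mathbb R^2$ does not involve $y_k$ and $\|v_{ke}\|_*\le a_e$, then
$$E\Big(\sum_e\sum_ky_{ke}^\top v_{ke}\Big)^2\lesssim\sigma\sum_ea_e^2 .$$
(b) If the $2\times2$ matrix $M_{jke}$ does not involve $y_j$ or $y_k$ and $\|M_{jke}\|_{**}\le a$, then
$$E\Big(\sum_e\sum_{j\ne k}y_{je}^\top M_{jke}y_{ke}\Big)^2\lesssim a^2\sigma^2 .$$

**Proof.** For fixed $v_e$ and $M_e$, and $j\ne k$, the bound on $\operatorname{Cov}(y_j)$ gives
$$E\Big(\sum_ey_{ke}^\top v_e\Big)^2\lesssim\frac1n\sum_{e,f}v_e^\top C_{ef}v_f\le\frac1n\sum_{e,f}c_{ef}|v_e||v_f|,\tag{10}$$
$$E\Big(\sum_ey_{je}^\top M_ey_{ke}\Big)^2\lesssim\frac1{n^2}\sum_{e,f}\operatorname{tr}(M_e^\top C_{ef}M_fC_{fe})\le\frac1{n^2}\sum_{e,f}c_{ef}^2|M_e||M_f|.\tag{11}$$

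Now let $r\in\{1,2\}$. Let $F_J$ be indexed by the $r$-element subsets of $\{1,\dots,n\}$, with $E_jF_J=0$ for $j\in J$. Its Hoeffding component $F_{J,D}$ on a set $D$ vanishes unless $D\supset J$. Orthogonality and the Cauchy–Schwarz inequality give
$$E\Big(\sum_JF_J\Big)^2\le\sum_J\sum_{D\supset J}\binom{|D|}rEF_{J,D}^2\le2\sum_J\ \sum_{L\cap J=\emptyset,\ |L|\le r}E\Big(\prod_{l\in L}\nabla_l\,F_J\Big)^2 .$$
The last step uses $\binom{|D|}r\le2\sum_{s\le r}\binom{|D|-r}s$.

For (a), take $F_{\{k\}}=\sum_ey_{ke}^\top v_{ke}$. For (b), take $F_{\{j,k\}}=\sum_ey_{je}^\top M_{jke}y_{ke}$, treating $j<k$ and $j>k$ separately. The operators $\nabla_l$ with $l\notin J$ act only on the coefficients. Apply (10) or (11) conditionally, then Cauchy–Schwarz to the expectation and the sum over $L$, and finally (9). □

Put $V^J=\sum_{j\notin J}y_jy_j^\top$. Let $G$ be the event that $S_e^J\succeq I/4$ and $V_e^J\succeq I/4$ for all $e$ and all $|J|\le4$.

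On symmetric $2\times2$ matrices define $g(M)=\chi(M)M^{-1}$. Here $\chi$ is the indicator of $\{M\succeq3I/16\}$, mollified at radius $1/16$. Then $g$ is positive semidefinite and bounded, its first two derivatives are bounded, and $g(M)=M^{-1}$ for $M\succeq I/4$.

**Lemma 9.** We have $P(G^c)\lesssim p^2e^{-cn}$. If $Y=S_e^J$ or $Y=V_e^J$ with $|J|\le4$, then $\|g(Y)-I\|_{**}\lesssim n^{-1/2}$.

**Proof.** For $j$ in sample $i$, let $x_j=\sqrt{n_i}\,y_{je}$. It has covariance $\Omega_{ie}$ and bounded fourth moment, and $\Omega_{1e}+\Omega_{2e}=I$. The matrix $S_e^J$ is the sum over the two samples of the average of $(x_j-x_k)(x_j-x_k)^\top/2$ over retained pairs.

Multiply this kernel by $1\{|x_j-x_k|\le\ell\}$. This decreases it in the semidefinite order and changes its mean by $O(\ell^{-2})$. Choose $\ell$ to be a large constant. By Hoeffding's inequality for bounded U-statistics [13], the sum of the two truncated full-sample averages is $\succeq3I/4$, outside an event of probability $Ce^{-cn}$. Deleting four observations changes these averages by $O(\ell^2/n)$. So $S_e^J\succeq I/2$ for all $J$ at once. Also $V_e^J\succeq\{1-5/(\eta n)\}S_e^J$. A union bound over $e$ proves the first claim.

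For the second, $\|Y-I\|_2\lesssim n^{-1/2}$ by (8). The matrix $Y$ is a combination of the $y_{je}y_{je}^\top$ with bounded coefficients, and of the $y_{je}y_{ke}^\top$ with coefficients $O(1/n)$ that are constant within samples. For $l\ne l'$, write $Y=Y_0+u+u'+w$. The four parts collect the terms involving neither of $y_l,y_{l'}$, only $y_l$, only $y_{l'}$, and both. Then
$$|u|\lesssim|y_{le}|^2+n^{-1}|y_{le}|\zeta,\qquad|w|\lesssim n^{-1}|y_{le}||y_{l'e}|,$$
and likewise for $u'$. Here $\zeta$ is independent of $y_l,y_{l'}$ and $\|\zeta\|_4\lesssim1$. Consequently
$$\|g(Y)-g(Y_0+u')\|_2\lesssim n^{-1},$$
$$\|g(Y)-g(Y_0+u)-g(Y_0+u')+g(Y_0)\|_2\lesssim\big\||u||u'|+|w|\big\|_2\lesssim n^{-2}.$$
These bound $\|\nabla_lg(Y)\|_2$ and $\|\nabla_l\nabla_{l'}g(Y)\|_2$. Sum their squares. □

We shall use the Carbery–Wright inequality [14]: a nonconstant quadratic polynomial $P$ in Gaussian variables satisfies
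$$\sup_x\Pr\big(|P-x|\le t\sqrt{\operatorname{Var}P}\big)\le C\sqrt t .\tag{12}$$
In particular, errors of size $o_p(\sigma)$ do not affect any of our Kolmogorov approximations. The next lemma uses Lindeberg's method, as in [3], and Hoeffding's device of two independent randomizations [15].

**Lemma 10.** Let $z_1,\dots,z_k$, $k\le n$, be independent centred vectors. Suppose that $\sum_j\operatorname{Cov}(z_j)=\Sigma$, that $\operatorname{Cov}(z_j)\preceq C\Sigma/n$, and that their linear combinations have kurtosis at most $C$.

(a) $\|z_j^\top Az_l\|_4\lesssim\sigma/n$ for $j\ne l$, and $2\sum_{j\ne l}(z_j^\top Az_l)^2/\sigma^2\to1$ in probability.

(b) For any deterministic $v$, the variable $F=\sum_{j\ne l}z_j^\top Az_l+v^\top\sum_jz_j$ satisfies $d_K(F,Q_0+v^\top Z)\to0$.

(c) Given the $z_j$, the law of $\sum_{j\ne l}\epsilon_j\epsilon_lz_j^\top Az_l$ is within $o_p(1)$ of that of $Q_0$ in $d_K$.

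**Proof.** The kurtosis bound persists under independent sums. Diagonalization and Minkowski's inequality show that it implies $\|z^\top Bz\|_2\lesssim E(z^\top Bz)$ for $B\succeq0$. Hence
$$E(z_j^\top Az_l)^4\lesssim n^{-2}E(z_l^\top A\Sigma Az_l)^2\lesssim\sigma^4/n^4 .$$
The sum $2\sum_{j\ne l}(z_j^\top Az_l)^2$ has mean $\sigma^2\{1+O(1/n)\}$. Its variance is $O(\sigma^4/n)$, because terms with disjoint indices are independent. This proves (a).

For (b), put $s^2=\sigma^2+v^\top\Sigma v$. Replace the $z_j$ one at a time by Gaussian vectors with the same covariances. At step $j$, the form is affine in $z_j$ with an independent coefficient $u_j=v+2A\sum_{l\ne j}z_l$, in which some $z_l$ have already been replaced. We have
$$E(z_j^\top u_j)^4\lesssim n^{-2}E(u_j^\top\Sigma u_j)^2\lesssim s^4/n^2 .$$
So for $f$ with three bounded derivatives, Taylor's formula shows that $Ef(F/s)$ changes by $O(n^{-1/2})$ in total. For Gaussian $z_j$, with $Z=\sum_jz_j$,
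$$F=Q_0+v^\top Z-\Big(\sum_jz_j^\top Az_j-2N\Big).$$
The bracket has mean zero and variance $O(\sigma^2/n)$. Now (12) gives (b).

For (c), take an independent copy $\epsilon'$ of the signs. Apply the same replacement to the vectors $(\epsilon_jz_j,\epsilon_j'z_j)$, with test function $f(x)f(x')$ for bounded $f$ as above. Their covariance matrices are block diagonal, so the two Gaussian forms are independent. Thus the conditional expectation of $f(\sum_{j\ne l}\epsilon_j\epsilon_lz_j^\top Az_l/\sigma)$ has mean $Ef(Q_0/\sigma)+o(1)$ and variance $o(1)$. Tightness and (12) give (c). □

**Proof of Lemma 2.** Put $F_0=\sum_{j\ne k}y_j^\top Ay_k$. By (2),
$$T^*=\Delta+2h^\top A\xi+F_0+\operatorname{tr}(AH),\qquad EF_0^2\le\sigma^2,\qquad\|\operatorname{tr}(AH)\|_2\lesssim\sigma/n.\tag{13}$$
Lemma 10(b) with $v=2Ah$ gives the first claim.

If $\lambda_1=o(\sigma)$, Lyapunov's theorem gives normality. Conversely, each moment of $Q_0/\sigma$ is bounded. So normality forces its fourth cumulant $48\sum_r\lambda_r^4/\sigma^4$ to tend to zero. □

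**Proof of Theorem 3.** Since $\Omega_{1e}+\Omega_{2e}=I$, Cauchy–Schwarz gives $\beta_e\ge(4+2)/n$. Also $\beta_e\lesssim1/n$ and $|\gamma_e|+|\kappa_e|\lesssim n^{-1/2}$. With (9), these prove (5).

Call a family of terms indexed by $e$ *negligible* if its sum satisfies the bound (4). It suffices that each term have $L^1$ norm $O(n^{-9/8})$ on $G$. It also suffices that the sum have $L^2$ norm $O(\sqrt{\sigma N}/n)$, because $\sqrt{\sigma N}/n\le n^{-1/2}(\sigma+N/n)$.

We now fix $e$ and suppress it, so that vectors lie in $\mathbb R^2$. Matrix identities are asserted on $G$. Inverses are replaced by $g$ before expectations are taken, so no conditioning on $G$ occurs. By (2), the contribution of $e$ to $T-T^*$ is $D_1+D_2+D_3$, where
$$D_1=\xi^\top(S^{-1}-V^{-1})\xi-\operatorname{tr}H,\qquad D_2=\sum_{j\ne k}y_j^\top(V^{-1}-I)y_k,$$
$$D_3=h^\top(S^{-1}-I)h+2h^\top(S^{-1}-I)\xi .$$

*Step 1: $D_1-\beta$ is negligible.* We have $S^{-1}-V^{-1}=S^{-1}HV^{-1}$. Since $g$ is bounded, Lemma 9 shows that $g(S)-I$ and $g(V)-I$ have $L^4$ norms $O(n^{-1/4})$. By (8) and Hölder's inequality, replacing $S^{-1}HV^{-1}$ by $H$ costs $O(n^{-5/4})$ in $L^1$. Next,
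$$\xi^\top H\xi-\operatorname{tr}H=\operatorname{tr}\{H(\xi\xi^\top-V)\}+\operatorname{tr}\{H(V-I)\},$$
and the last term is $O(n^{-3/2})$ in $L^1$. The first term equals
$$\frac1n\sum_{j\ne k}\sum_{j'\ne k'}\omega_{jk}(y_j^\top y_{j'})(y_k^\top y_{k'}),$$
where $\omega_{jk}=n/(n_i-1)$ if $j$ and $k$ are both in sample $i$, and $\omega_{jk}=0$ otherwise.

The terms with $\{j,k\}=\{j',k'\}$ add up to $n^{-1}\sum_{j\ne k}\omega_{jk}\{|y_j|^2|y_k|^2+(y_j^\top y_k)^2\}$. This has mean $\beta$ and standard deviation $O(n^{-3/2})$.

Every other term contains an index $l\in\{j',k'\}$ that occurs only once. Assigning each term to such an index, write their sum as $n^{-1}\sum_ly_l^\top v_l$, with $v_l$ free of $y_l$. Each entry of $v_l$ is a sum, with bounded coefficients, of cubic monomials in either three distinct observations or two. In the latter case, centre the quadratic factor. Its mean contributes a linear form in the $y_j$ with bounded coefficients. Orthogonality and (8) now give $\|v_l\|_2\lesssim1$. The Hoeffding expansion of $v_l$ has order at most three, so $\|v_l\|_*\lesssim1$. By Lemma 8(a), the sum over $e$ has $L^2$ norm $O(\sqrt{\sigma N}/n)$.

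*Step 2: decomposition of $D_2$.* Put $B_{jk}=g(V^{\{j,k\}})$ and
$$a=y_j^\top B_{jk}y_j,\quad a'=y_k^\top B_{jk}y_k,\quad w=y_j^\top B_{jk}y_k,\quad m=(1+a)(1+a').$$
The Woodbury formula gives
$$y_j^\top V^{-1}y_k=\frac w{m-w^2}=w-\frac{aw}{1+a}-\frac{a'w}{1+a'}+r_{jk},\qquad r_{jk}=\frac{aa'w}m+\frac{w^3}{m(m-w^2)} .$$
With $\psi(B,y)=(y^\top By)By/(1+y^\top By)$, it follows that
$$D_2=\sum_{j\ne k}y_j^\top(B_{jk}-I)y_k+\sum_{j\ne k}r_{jk}-2\sum_{j\ne k}y_k^\top\psi(B_{jk},y_j).\tag{14}$$
By Lemmas 8(b) and 9, the first sum, added over $e$, has $L^2$ norm $O(\sigma/\sqrt n)$. It is negligible.

*Step 3: the second sum in (14) is $|\gamma|^2+|\kappa|^2$ up to negligible terms.* Let $\tau_j$ be the vector formed by the entries of $|y_j|^2y_j$ and $y_j^{\otimes3}$. Since $1\le m-w^2\le m$ and $1-1/m\le\sqrt a+\sqrt{a'}$,
$$|r_{jk}-\tau_j^\top\tau_k|\lesssim|y_j|^3|y_k|^3\big(|y_j|+|y_k|+|B_{jk}-I|\big).$$
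The matrix $B_{jk}$ is independent of $y_j$ and $y_k$, so the total error is $O(n^{-3/2})$ in $L^1$.

The mean of $\sum_{j\ne k}\tau_j^\top\tau_k$ is $|\gamma|^2+|\kappa|^2+O(n^{-2})$. Also $\|\tau_j\|_{4/3}\lesssim n^{-3/2}$. Apply the von Bahr–Esseen inequality once to the linear Hoeffding component of this sum, and twice to the quadratic one. Their $L^{4/3}$ norms are $O(n^{-5/4})$ and $O(n^{-3/2})$.

*Step 4: the third sum in (14) is $\gamma^\top\xi$ up to negligible terms.* Put $u_j=\min(|y_j|^2,|y_j|^3)$. For bounded positive semidefinite $B$ and $B'$,
$$|\psi(B,y_j)|\lesssim u_j,\qquad|\psi(B,y_j)-\psi(B',y_j)|\lesssim u_j|B-B'|.\tag{15}$$
The second bound follows by differentiating in $B$ and using $|By|\lesssim(y^\top By)^{1/2}$. By (8),
$$\|u_j\|_{4/3}\lesssim n^{-3/2},\qquad\|u_j\|_2\lesssim n^{-1},\qquad\Big\|\sum_ju_j\Big\|_2\lesssim n^{-1/2}.$$
Let $\phi_j=\psi(I,y_j)$. Then $\big|\phi_j-|y_j|^2y_j\big|\le|y_j|^4$, so $\sum_jE\phi_j=\gamma+O(1/n)$. The third sum equals
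$$\gamma^\top\xi+\sum_ky_k^\top v_k+\sum_{j\ne k}y_k^\top(\phi_j-E\phi_j),\tag{16}$$
where now $v_k=\sum_{j\ne k}\{\psi(B_{jk},y_j)-\phi_j+E\phi_j\}-\gamma$.

The vector $v_k$ does not involve $y_k$. By (15) and independence, $|Ev_k|\lesssim1/n$. Setting $y_l=0$ changes $v_k$ by at most a constant times
$$u_l|B_{lk}-I|+|y_l|^2\sum_{j\ne k,l}u_j,$$
which is $O(n^{-3/2})$ in $L^2$. Hence $\sum_lE|\nabla_lv_k|^2\lesssim n^{-2}$, and Efron–Stein gives $\|v_k\|_*\lesssim1/n$. By Lemma 8(a), the middle term of (16) is negligible.

For the last term, restore the index $e$. The sum over $j\ne k$ is four times the average, over all subsets $\mathcal I$ of $\{1,\dots,n\}$, of the sum over $j\in\mathcal I$ and $k\notin\mathcal I$. Fix $\mathcal I$ and put $w_e=\sum_{j\in\mathcal I}(\phi_{je}-E\phi_{je})$. Then $\|w_e\|_2\lesssim n^{-1/2}$, and $\|w_e\|_1\lesssim n^{-3/4}$ by von Bahr–Esseen. Condition on the observations in $\mathcal I$, apply (10), and use $c_{ef}\le t^2+t^{-2}c_{ef}^2$ for $t>0$. This gives
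$$E\Big|\sum_e\sum_{k\notin\mathcal I}y_{ke}^\top w_e\Big|\lesssim t\sum_eE|w_e|+\frac1t\Big(\sum_{e,f}c_{ef}^2E|w_e||w_f|\Big)^{1/2}\lesssim\frac{tN}{n^{3/4}}+\frac{\sigma}{t\sqrt n}.$$
With $t=n^{-3/8}$, the right side is $n^{-1/8}(N/n+\sigma)$.

*Step 5: $D_3+2\gamma^\top h$ is negligible.* The term $h^\top(S^{-1}-I)h$ has $L^1$ norm $O(n^{-1/2}|h|^2)$ on $G$. In the other term, replacing $S^{-1}$ by $V^{-1}$ costs $O(|h|/n)$. With $B_k=g(V^{\{k\}})$, the Sherman–Morrison formula gives
$$h^\top(V^{-1}-I)\xi=\sum_ky_k^\top(B_k-I)h-h^\top\sum_k\psi(B_k,y_k).$$
By Lemmas 8(a) and 9, the first sum, added over $e$, has $L^2$ norm $O(\sqrt{\sigma\Delta/n})$, which is $O\{n^{-1/2}(\sigma+\Delta)\}$. By (15) and von Bahr–Esseen, $\|\sum_k\psi(B_k,y_k)-\gamma\|_1\lesssim n^{-3/4}$. Finally, $\sum_e|h_e|\le\sqrt{N\Delta}$.

Adding the five steps over $e$ gives $T-T^*=b-2\theta^\top(\xi+h)+\mathcal R$ with (4). □

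**Proof of Theorem 4.** Note that $N/(n\sigma)=\sqrt d/n$. In (a), the bound (4) is $o(\sigma)$. The claim follows from (13) and Lemma 10(b) with $v=2Ah-2\theta$.

For (b), if $d=o(n^2)$, then (4) and (5) give $T-T^*=o_p(\sigma)$. This in turn gives $d_K(T,Q_0)\to0$, by Lemma 2 and (12).

Suppose instead that $N/(n\sigma)\to\vartheta\in(0,\infty]$ along a subsequence. If $\vartheta=\infty$, then $T/b\to1$, so $T/\sigma\to\infty$ in probability. If $\vartheta<\infty$, then
$$T/\sigma=(F_0-2\theta^\top\xi)/\sigma+b/\sigma+o_p(1).$$
The first term is centred with bounded variance. So every weak limit of $T/\sigma$ has mean at least $6\vartheta$, whereas every weak limit of $Q_0/\sigma$ has mean zero. In either case $d_K(T,Q_0)\not\to0$. □

**Proof of Lemma 5.** On $G$ we have $\hat\sigma^2=2\sum_{e,f}|\hat C_{ef}|^2$, where $\hat C_{ef}=S_e^{-1/2}L_eSL_f^\top S_f^{-1/2}$. Also
$$|\hat C_{ef}-C_{ef}|\lesssim|L_e(S-\Sigma)L_f^\top|+|S_e-I|+|S_f-I|.$$
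The right side is $O(n^{-1/2})$ in $L^2$. The triangle inequality in $\ell^2$ gives $\hat\sigma=\sigma+O_p(N/\sqrt n)$. The positive semidefinite matrix $\hat A^{1/2}S\hat A^{1/2}$ has trace $2N$ and rank at most $n$, so $\hat\sigma^2\ge8N^2/n$.

Now let $N=O(\sqrt n\,\sigma)$. Put $\bar A=\sum_eL_e^\top g(S_e)L_e$. It equals $\hat A$ on $G$ and satisfies $0\preceq\bar A\preceq CA$. With $\xi^{(i)}$ the sum of the $y_j$ in sample $i$, the trace norm of $\bar A^{1/2}H\bar A^{1/2}$ is at most
$$Cn^{-1}\Big\{\sum_i\xi^{(i)\top}A\xi^{(i)}+\operatorname{tr}(AV)\Big\}=O_p(N/n)=o_p(\sigma).$$
Writing $a_{jk}=y_j^\top\bar Ay_k$ and using $S=V-H$, we obtain
$$\hat\sigma=\Big(2\sum_{j,k}a_{jk}^2\Big)^{1/2}+o_p(\sigma),\qquad\sum_ja_{jj}=2N\{1+o_p(1)\}.$$
Therefore $2\sum_ja_{jj}^2\ge8N^2/n-o_p(\sigma^2)$.

For $j\ne k$, let $a_{jk}^*=y_j^\top Ay_k$. Then
$$a_{jk}-a_{jk}^*=\sum_ey_{je}^\top(B_{jke}-I)y_{ke}+\sum_ey_{je}^\top\{g(S_e)-B_{jke}\}y_{ke}.$$
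The first sum is $O(\sigma n^{-3/2})$ in $L^2$, by (11) and Lemma 9. In the second, $|g(S_e)-B_{jke}|\lesssim|y_{je}|^2+|y_{ke}|^2+|H_e|$. By (8) its $L^{4/3}$ norm is $O(N/n^2)=O(\sigma n^{-3/2})$.

Now use $a_{jk}^2\ge a_{jk}^{*2}-2|a_{jk}^*||a_{jk}-a_{jk}^*|$, Hölder's inequality and Lemma 10(a). They give $2\sum_{j\ne k}a_{jk}^2\ge\sigma^2-o_p(\sigma^2)$. Adding the diagonal and off-diagonal bounds completes the proof. □

**Proof of Theorem 6.** Put $\nu=N/\sqrt n$, so that $\nu^2/\sigma^2=d/n$. Under (7),
$$h^\top A\xi=o_p(\sigma),\qquad N/n=o(\nu),\qquad\sqrt{N\Delta/n}=o(\sqrt{\nu\sigma}).$$
Thus Theorem 3 and (13) yield
$$T-\Delta=F_0+o_p(\sigma+\nu).\tag{17}$$
Every subsequence has a further subsequence along which one of the following three cases holds.

If $d/n\to0$, then $\hat\sigma/\sigma\to1$ by Lemma 5. By (17) and Lemma 10(b), $d_K\{(T-\Delta)/\hat\sigma,Q_0/\sigma\}\to0$. By Lemma 2, the limit is $N(0,1)$ exactly when $\lambda_1=o(\sigma)$.

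If $d/n\to\vartheta\in(0,\infty)$, then Lemma 5 and (17) give
$$\frac{|T-\Delta|}{\hat\sigma}\le\frac{|F_0|}{\sigma\sqrt{1+8\vartheta}}+o_p(1).$$
Since $EF_0^2\le\sigma^2$, every weak limit has second moment at most $1/(1+8\vartheta)<1$. It cannot be $N(0,1)$.

If $d/n\to\infty$, then $T-\Delta=o_p(\nu)$, while $\hat\sigma\ge\sqrt8\,\nu$ on $G$. The ratio tends to zero. □

**Proof of Theorem 7.** Replace each $\hat A^J$ by $\sum_eL_e^\top g(S_e^J)L_e$, which changes nothing on $G$. If $j$ labels $X_{1r}$ and $k$ labels $X_{2s}$, then $\sqrt n(X_{1r}-X_{2s})=h+n_1y_j+n_2y_k$. Expanding the definition of $\tilde T$ gives
$$\tilde T-T^*=\sum_e\Big\{\sum_{j\ne k}y_{je}^\top M_{jke}y_{ke}+2\sum_ky_{ke}^\top M_{ke}h_e+h_e^\top M_eh_e\Big\}.$$
Each coefficient matrix is a bounded multiple of an average of matrices $g(S_e^J)-I$. The sets $J$ contain $j$ and $k$ in the case of $M_{jke}$, and contain $k$ in the case of $M_{ke}$. By Lemma 9, all the coefficients have $\|\cdot\|_{**}\lesssim n^{-1/2}$. Lemma 8 for the first two sums, and Minkowski's inequality for the third, give
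$$E(\tilde T-T^*)^2\lesssim(\sigma^2+\sigma\Delta+\Delta^2)/n .$$

The vectors $W_s$ satisfy the hypotheses of Lemma 10, and the weight matrix in $\Gamma_{st}$ is independent of $W_s$ and $W_t$. Inequality (11) holds for these vectors too. With Lemma 9 it gives
$$E\sum_{s\ne t}(\Gamma_{st}-W_s^\top AW_t)^2\lesssim\sigma^2/n.\tag{18}$$
Together with Lemma 10(a), this proves $\tilde\sigma/\sigma\to1$ and completes (a). Under (7), part (a) and (13) give $\tilde T-\Delta=F_0+o_p(\sigma)$. Lemmas 10(b) and 2 then prove (b).

By (18), replacing $\Gamma_{st}$ by $W_s^\top AW_t$ changes the randomized statistic by a term with conditional second moment $o_p(\sigma^2)$. By Lemma 10(c) and (12), its conditional law is therefore within $o_p(1)$ of that of $Q_0$.

Every subsequential limit of $Q_0/\sigma$ has a convolution factor that is either a nondegenerate normal law or a positive multiple of $\chi_1^2$. Its support is thus an interval, and its $\alpha$ quantile is unique. Hence $\tilde q_\alpha=q_\alpha+o_p(\sigma)$. This statement does not depend on the means, since the $\Gamma_{st}$ do not.

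Finally, take any sequence of means and pass to a subsequence on which $\Delta/\sigma$ is bounded or tends to infinity. In the first case, $\tilde T-\tilde q_\alpha=T^*-q_\alpha+o_p(\sigma)$, and Lemma 2 and (12) show that the two probabilities in (c) differ by $o(1)$. In the second case, $h^\top A\Sigma Ah\le\lambda_1\Delta\le\sigma\Delta$. So both $\tilde T/\Delta$ and $Q_h/\Delta$ tend to one in probability, while $q_\alpha=O(\sigma)$. Both probabilities then tend to one. This proves (c). □
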